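\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Sd}{Sd}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\Cone}{Cone}
\DeclareMathOperator{\Lie}{Lie}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{The Depth and Width that a Homotopy Class Demands of a ReLU Network: a Simplicial Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can compute simplicial approximations of continuous maps between triangulated spaces. We determine how large a network the topology of the map forces. Let $g$ map a finite simplicial complex to a finite simply connected one, and let $\Lambda$ be the least Lipschitz constant in its homotopy class. Every ReLU network with $\ell$ hidden layers that is homotopic or uniformly close to $g$ has width at least $\Lambda^{1/(\ell+C)}/C$, whatever its weights. Conversely, the class contains a network with $\ell+C$ hidden layers and width $C\Lambda^{1/\ell}(\log\Lambda)^C$ whose values lie exactly in the target. The constant $C$ depends only on the two complexes. In particular, a simplicial map on the $t$-th barycentric subdivision is homotopic to a network with polynomially many neurons in $t$.
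\end{abstract}

\section{Introduction}

The Universal Approximation Theorem \cite{Cy,Ho} guarantees that a continuous function on a compact set is close to some neural network, without saying how large the network is. Paluzo-Hidalgo, Gonzalez-Diaz and Guti\'errez-Naranjo \cite{PGG} gave a version for maps $g:|K|\to|L|$ between triangulated spaces in which the size is known in advance. They replace $g$ by a simplicial approximation on a barycentric subdivision $\Sd^tK$, and compute that approximation with two hidden layers and a specially designed activation. The result takes its values in $|L|$ and is homotopic to $g$, but its width is exponential in $t$. Two hidden layers of ordinary ReLU units are now known to compute every piecewise linear function \cite{BHRSY}, so the remaining issue is size. Since every good approximation of $g$ has the homotopy class of $g$, we ask how many neurons this class forces, and how many can be saved by depth.

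The benefits of depth have been measured by counting linear regions \cite{MPCB}, oscillations \cite{Te} and Betti numbers of decision regions \cite{BS,EG}. Those results bound what an architecture can do and exhibit particular functions that come near the bound. They do not give the cost of a prescribed homotopy class. In another line of research, started by Gromov \cite{Gr}, a homotopy class is measured by its least Lipschitz constant $\Lambda$. This quantity has been studied in depth \cite{CDMW,Ma,BM,BGM}, and it depends delicately on the rational homotopy type of the target. It has no evident relation to network size: a small network can have an arbitrarily large Lipschitz constant, and a typical $\Lambda$-Lipschitz map is far from every small network.

In this paper, we prove that the two measures determine each other, for every finite complex $K$, every finite simply connected complex $L$ and every homotopy class. If $W_\ell$ is the least width of a network with $\ell$ hidden layers in the class, then
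\[
W_\ell\ \ge\ C^{-1}\Lambda^{1/(\ell+C)}\qquad\text{and}\qquad W_{\ell+C}\ \le\ C\,\Lambda^{1/\ell}(\log\Lambda)^C
\]
for all $\ell\ge1$, where $C=C(K,L)$ (Theorem~\ref{th:main}). Thus every class has a representative with a polylogarithmic number of neurons, and every sufficiently complicated class gives a depth separation that no deformation can remove. The hypothesis on $L$ cannot be dropped.

The proof rests on two observations. First, Lipschitz maps and networks both lead to iterated subdivisions of $K$, with one round for each scale or for each layer. Second, a model of $L$ can be enlarged by cells that stand for $3^{ki}$ copies of a $k$-cell. Each round of subdivision can then be undone by passing to larger cells, and a network can unfold these cells cheaply.

Several ingredients come from earlier work. Simplifying a map one scale at a time is an idea of Berdnikov \cite{Be,BM}. Rounding real cochains and reducing to finitely many local models come from \cite{CDMW} and from an argument of Guth developed in \cite{Ma}. The nested cubes with thin shells in Proposition~\ref{pr:cone} are adapted from \cite{BGM}, where they are used for formal spaces, and we compute them by composing sawtooth maps as in \cite{Te}. Kan's loop group was used to produce explicit representatives of homotopy classes in \cite{FFWZ}. The main new step is Theorem~\ref{th:ext}, which handles a growing target at polynomial cost.

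Section~\ref{sec:back} contains the preliminary notions. In Section~\ref{sec:net} we build the networks, and in Section~\ref{sec:ext} we prove the simplicial extension theorem. The two are combined in Section~\ref{sec:real}. The bounds on depth and width are derived in Section~\ref{sec:compl}, examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

Throughout, $K$ is a finite simplicial complex in $\R^n$ and $L$ is a finite simply connected simplicial complex in $\R^m$. Our constructions depend on a size parameter $M\ge2$. We write $O(1)$ for a quantity bounded in terms of $K$ and $L$ only, and $\poly$ for a quantity bounded by $M^{O(1)}$. These bounds are uniform in all other indices. An object is \emph{fixed} if it depends only on $K$ and $L$. All finite complexes below have dimension $O(1)$.

\subsection{Multi-layer Feed-forward Networks}

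\begin{definition}
A \emph{network} of depth $\ell$ and width $W$ is a composition $\N=T_{\ell+1}\circ\phi\circ T_\ell\circ\dots\circ\phi\circ T_1$, where the $T_j$ are affine maps, $\phi$ applies $x\mapsto x_+=\max(x,0)$ to each coordinate, and each of the $\ell$ hidden layers has at most $W$ neurons. The weights are arbitrary real numbers.
\end{definition}

Since $x=x_+-(-x)_+$, values can be carried through layers, so networks of different depths can be run in parallel. A continuous piecewise linear (PL) function of one variable with $p$ pieces needs one hidden layer and $O(p)$ neurons.

\begin{definition}
Let $g:|K|\to|L|$ be continuous. A network \emph{represents} $g$ if it maps $|K|$ into $|L|$ and its restriction is homotopic to $g$. We denote by $W_\ell(g)$ the least width of such a network of depth at most $\ell$, or $\infty$ if there is none. We denote by $\Lambda(g)$ the infimum of the numbers $\Lambda\ge3$ such that $g$ is homotopic to a $\Lambda$-Lipschitz map.
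\end{definition}

\subsection{Simplicial Complexes and Simplicial Sets}

We refer to \cite{Ha,May,GJ} for standard facts. Subdivisions are linear. A complex with ordered vertices is regarded as a simplicial set. A simplicial set is \emph{1-reduced} if it has one vertex and no nondegenerate edges.

We write $C(X)$ for normalized chains, with real coefficients unless stated otherwise, and $\widetilde C(X)$ for reduced chains. A chain complex with a basis carries the $\ell^1$ norm. Hence the norm of a linear map is the largest norm of the image of a basis element. For a graded map $a$ we put $Da=\partial a-(-1)^{\deg a}a\partial$.

\begin{definition}
A chain map is a \emph{bounded equivalence} if it, a homotopy inverse, and the two homotopies all have norm $\poly$.
\end{definition}

The usual formulas of homological algebra involve only sums and compositions. Therefore bounded equivalences are closed under $O(1)$ compositions and tensor products, and they satisfy the five lemma for subcomplexes spanned by basis elements. Likewise, if the source and target of a map of norm $\poly$ are boundedly equivalent to their homology, then its mapping cone is boundedly equivalent to the cone of the induced map on homology.

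Next, we recall the \emph{edgewise subdivision} $X'$ of order $\nu$ of an ordered complex $X$ of dimension $d$ \cite{EdG}. A $q$-simplex of $X'$ is a weakly increasing sequence of $\nu(q+1)$ vertices of a simplex of $X$, cut into $\nu$ consecutive blocks. Its $j$-th vertex is placed at the average of the $j$-th entries of the blocks. Each $q$-simplex of $X$ is cut into $\nu^q$ simplices, which are uniformly bi-Lipschitz to it after scaling by $\nu$. Orders multiply under iteration. Selecting the $l$-th block defines a simplicial map $\pi_l:X'\to X$. The sequence increases strictly at most $d$ times, so
\begin{equation}\label{eq:few}
\text{on each simplex of $X'$, at most $d$ of the maps $\pi_1,\dots,\pi_\nu$ are nonconstant.}
\end{equation}
The prism formula gives integral operators $J_l$ on cochains with
\begin{equation}\label{eq:prism}
\pi_1^*-\pi_l^*=\delta J_l+J_l\delta .
\end{equation}
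Here $(J_lb)(\tau)$ is a signed sum of at most $d+1$ values of $b$ on faces of the smallest simplex of $X$ containing $\tau$.

We only use orders that are powers of $3$. For order $3$, acyclic carriers give $\pi_1$ a chain homotopy inverse and homotopies of norm $O(1)$ that respect every subcomplex of $X$. By iteration, $\pi_1$ is a bounded equivalence respecting subcomplexes whenever $\nu\le\poly$. A \emph{standard subdivision} $\pi:X'\to X$ is an edgewise subdivision of order $\poly$ followed by $O(1)$ barycentric subdivisions, where $\pi$ is composed of $\pi_1$ and last-vertex maps.

Finally, let $Z$ be 1-reduced and let $GZ$ be its Kan loop group. The group $(GZ)_{q-1}$ is generated by symbols $[x]$ for the $q$-simplices $x$ of $Z$, subject only to $[s_0y]=1$. Its operators are $d_0[x]=[d_0x]^{-1}[d_1x]$, $d_j[x]=[d_{j+1}x]$ for $j>0$, and $s_j[x]=[s_{j+1}x]$. Let $GZ=\Gamma_1\supset\Gamma_2\supset\cdots$ be the lower central series, and let
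\[
E^s(Z)=\overline W(GZ/\Gamma_{s+1})
\]
be the classifying complex. A $q$-simplex of $E^s(Z)$ is a tuple $(g_{q-1},\dots,g_0)$ with $g_j\in(GZ/\Gamma_{s+1})_j$. Its \emph{length} is the sum of the word lengths of the $g_j$. For $s\ge1$ there is a natural embedding $Z\to E^s(Z)$, given by $x\mapsto([x],[d_0x],\dots)$.

\begin{theorem}[Kan \cite{Ka}, Curtis \cite{Cu}]\label{th:curtis}
For every $d$ there is $c\ge1$ such that $Z\to E^c(Z)$ is $d$-connected for every 1-reduced simplicial set $Z$.
\end{theorem}

\section{Feed-forward Networks and Telescopes}\label{sec:net}

In this section, we construct networks for certain self-similar maps. We keep track of their Lipschitz constants at the same time. Simplices of a complex carry their barycentric coordinates.

\begin{definition}
A PL map $F$ from a compact polyhedron in $\R^{O(1)}$ to $\R^m$ has \emph{level} $i$ if
\begin{enumerate}
\item its affine pieces have Lipschitz constant at most $3^i\poly$;
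\item for every integer $b\ge1$, it is computed by a network of depth $i/b+O(1)$ and width $3^b\poly$.
\end{enumerate}
A map on a complex or simplicial set has level $i$ if it has level $i$ on each nondegenerate simplex. A map between complexes is \emph{small} if each simplex of its domain has a triangulation by $\poly$ simplices, each sent affinely and with Lipschitz constant $\poly$ into a simplex of the target.
\end{definition}

A small map from the boundary of a simplex to a simplicial cone extends to a small map on the simplex: send the barycenter to the apex and extend linearly along rays. We call this \emph{coning}. It also works when the target is a fixed contractible complex, since that is a PL retract of its cone.

\begin{proposition}\label{pr:gate}
Let $\Omega\subset\R^{O(1)}$ be a compact polyhedron.
\begin{enumerate}
\item[(a)] Let $u$ and $\omega\ge0$ be PL functions on $\Omega$, and let $E=\{\omega=0\}$. If $u$ vanishes on $E\cap\overline{\Omega\setminus E}$, then for all large $B$
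\[
u\cdot 1_E=(u-B\omega)_+-(-u-B\omega)_+ .
\]
\item[(b)] If $\Omega$ is triangulated by $\poly$ simplices and a continuous map has level $i$ on each of them, in the coordinates of $\Omega$, then it has level $i$ on $\Omega$. In particular, precomposition with a small map preserves levels.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Triangulate $\Omega$ so that $u$ and $\omega$ are affine on simplices. On a simplex not contained in $E$, the function $u$ vanishes at every vertex where $\omega$ does. So $|u|\le B\omega$ on all such simplices when $B$ is large, and the formula follows.

(b) Call the map $F$, and let $F_\sigma$ be a network computing it on $\sigma$. Suppose that the network $F_{q-1}$ computes $F$ on the $(q-1)$-skeleton, with $F_{-1}=0$. On the $q$-skeleton,
\[
F=F_{q-1}+\sum_{\dim\sigma=q}(F_\sigma-F_{q-1})1_\sigma .
\]
Each $\sigma$ is the zero set of a sum of $O(1)$ ReLU units. By (a), applied to each coordinate on the $q$-skeleton, the right-hand side needs one more layer. There are $O(1)$ values of $q$.
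\end{proof}

The following complexes will describe a space at many scales at once.

\begin{definition}
A \emph{telescope} of length $t\le M$ is a finite ordered complex $X=U_1\cup\dots\cup U_t$ with disjoint subcomplexes $S_0,\dots,S_t$. Writing $X_j=S_0\cup U_1\cup\dots\cup U_j$, we require that
\begin{enumerate}
\item $S_j\subset U_j$ and $U_j\cap X_{j-1}=S_{j-1}$, and $S_{j-1}\subset U_j$ is a homotopy equivalence;
\item there are a chain retraction $R_j:C(U_j)\to C(S_{j-1})$ and a homotopy $\eta_j$ vanishing on $C(S_{j-1})$, both of norm $\poly$, with $1-R_j=\partial\eta_j+\eta_j\partial$.
\end{enumerate}
It has \emph{growth at most $\rho$ in degree $q$} if $R_{l+1}\cdots R_j:C_q(S_j)\to C_q(S_l)$ has norm at most $\rho^{j-l}\poly$ for all $l<j$. The number of simplices of $X$ is not restricted.
\end{definition}

Let $k\ge2$, let $Q=[0,1]^k$, and let $S$ be a fixed ordered triangulation of $\partial Q$. Choose simplicial maps of degrees $3^k$ and $1$ from a subdivision of $S$ to two copies $S_-$ and $S_+$ of $S$. Let $U$ be their double simplicial mapping cylinder. Then $S_-\subset U$ is a homotopy equivalence and $[S_+]=3^k[S_-]$. For $1\le I\le M$, the \emph{sphere telescope} $T$ consists of $I$ copies $U_j$ of $U$, in which $S_-$ is $S_{j-1}$ and $S_+$ is $S_j$. Its vertex order extends that of $S_0=S$.

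\begin{proposition}\label{pr:tel}
The complex $T$ is a telescope of growth at most $3^k$ in degree $k-1$ and at most $1$ in the other degrees. Moreover, $\widetilde C(T_i)$ is boundedly equivalent to the line with basis $[S_i]$.
\end{proposition}

\begin{proof}
Let $\Pi_0$ and $\Pi_{k-1}$ be fixed chain projections of $C(S)$ onto a vertex and onto the fundamental cycle. Over a field, chain maps that agree on homology are homotopic. So the retraction $C(U)\to C(S_-)$ can be chosen to equal $\Pi_0+3^k\Pi_{k-1}$ on $C(S_+)$. This gives the growth.

The complex $\bigoplus_{j\le i}C(S_j)$ and the quotient of $C(T_i)$ by it are direct sums of copies of fixed complexes. Replacing them by their homology, we see that $C(T_i)$ is boundedly equivalent to the sum of two complexes. One is the chain complex of a path of length $i$. The other has generators $a_j=[S_j]$ and $b_j$, with $\partial b_j=a_j-3^ka_{j-1}$. In the latter,
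\[
a_j=3^{k(j-i)}a_i-\partial\sum_{l=j+1}^i3^{k(j-l)}b_l ,
\]
and all coefficients are at most $1$.
\end{proof}

We now show that networks can fill the sphere telescope without raising levels.

\begin{proposition}\label{pr:cone}
Let $F:T\cup\Cone(S_0)\to|L|$ have level $i$ on $T_i\cup\Cone(S_0)$ for every $i$. Then $F$ extends to a map $\Cone(T)\to|L|$ that has level $i$ on $\Cone(T_i)$ for every $i$.
\end{proposition}

\begin{proof}
Identify $\Cone(S)$ with $Q$, the apex being the center. Cut $Q$ into $3^k$ cells of side $1/3$. In each cell take the concentric \emph{subcube} of side $\lambda=\frac13\cdot\frac I{I+1}$. Let $\Sigma$ be $Q$ minus the interiors of the subcubes.

There is a small map $\psi:Q\to U\cup\Cone(S_-)$ that identifies $\partial Q$ with $S_+$, sends each subcube homothetically onto $\Cone(S_-)$, and sends $\Sigma$ into $U$. Indeed, $U\simeq S^{k-1}$ and the prescribed map on $\partial\Sigma$ has total degree $3^k-3^k=0$. For $I=1$, Hopf's extension theorem therefore gives a fixed PL map $\psi$. For other $I$, precompose it with a small map that moves the subcubes to those for $I=1$. This map is the identity on the boundaries of the cells and a homothety on each subcube, and it is affine on a triangulation, without new vertices, of the frusta in between.

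Regard $\psi$ as defined on $\Cone(S_+)$. It fixes $S_+$ and the apex. By coning, it extends to a small retraction of $\Cone(U)$ onto the contractible complex $U\cup\Cone(S_-)$. Extend $F$ over $\Cone(U_1),\Cone(U_2),\dots$ in turn by composing with this retraction. It suffices to prove that the maps $V_i=F|_{\Cone(S_i)}:Q\to|L|$ have level $i$, uniformly in $i$.

Let $Q_j$ be the union of the $3^{kj}$ subcubes of generation $j$, obtained by iterating the choice of subcubes, and let $\theta_j:Q_j\to Q$ rescale each of them. Then $V_i=V_{i-j}\circ\theta_j$ on $Q_j$. The map $V_0$ has level $0$. For $i\ge1$, the map $V_i|_\Sigma=F\circ\psi|_\Sigma$ has level $i$ by Proposition~\ref{pr:gate}. Since $\lambda^{-j}\le e\,3^j$ for $j\le I$, the affine pieces of $V_i$ have Lipschitz constant at most $3^i\poly$.

Now fix $b$. For $j\le b$, the map $\theta_j$ acts on each coordinate by rescaling $3^j$ disjoint intervals. Interpolating across the gaps, we compute it with one layer of width $O(3^b)$. The same holds for the distance from a coordinate to the union of these intervals. By composition, every $\theta_j$ extends to a network of depth $\lceil j/b\rceil$ and width $O(3^b)$. Summing the distances over all coordinates and layers gives a network $\omega_j\ge0$ of the same size whose zero set is $Q_j$.

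Let $G_0$ be a network computing $V_0$, and for $j\ge1$ let $G_j$ compute $V_j$ on $\Sigma$, with depth $j/b+O(1)$ and width $3^b\poly$. Then
\[
V_i=G_i+\sum_{j=1}^i\big(G_{i-j}\circ\theta_j-G_{i-j+1}\circ\theta_{j-1}\big)1_{Q_j}.
\]
Indeed, if $j\le i$ is the last index with $x\in Q_j$, the sum telescopes to $G_{i-j}(\theta_jx)=V_i(x)$. For $x\in\partial Q_j$, both $\theta_jx$ and $\theta_{j-1}x$ lie in $\Sigma$, so both terms of the $j$-th difference equal $V_i(x)$. Proposition~\ref{pr:gate}(a) therefore applies with $\omega_j$. The $j$-th summand has depth $j/b+(i-j)/b+O(1)$, and the at most $M$ summands are computed in parallel.
\end{proof}

\section{Simplicial Extension along a Telescope}\label{sec:ext}

In this section, we extend a simplicial map from $S_0$ to a whole telescope $X$, cutting each simplex into only $\poly$ pieces. This is possible when the homology of the target shrinks at least as fast as the telescope grows. We begin with the linear version.

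Given based chain complexes $A(0)\subset\dots\subset A(t)$, with nested bases, call a graded map $C(X)\to A(t)$ \emph{admissible} if it vanishes on $C(S_0)$ and sends $C(X_j)$ into $A(j)$ for every $j$.

\begin{proposition}\label{pr:lin}
Let $X$ have growth at most $\rho_q$ in each degree $q$, and let $\widehat H$ be a based complex with zero differential. Suppose that there are chain maps $p_j:A(j)\to\widehat H$ and $\iota_j:\widehat H\to A(j)$ and homotopies $h_j$, all of norm $\poly$, such that $1-\iota_jp_j=\partial h_j+h_j\partial$ and
\[
\|(p_j\iota_{j-1})\cdots(p_{l+1}\iota_l)\|\le\rho_q^{-(j-l)}\poly\quad\text{on }\widehat H_q\qquad(l<j).
\]
Suppose also that $\|\partial\|\le\poly$. Then every admissible $z$ of degree $-1$ with $Dz=0$ and $\|z\|\le\poly$ equals $Da$ for an admissible $a$ with $\|a\|\le\poly$.
\end{proposition}

\begin{proof}
Put $a=0$ on $S_0$, and suppose that $a$ is defined on $X_{j-1}$. On $U_j$ set $\tilde a=aR_j-z\eta_j$. This agrees with $a$ on $S_{j-1}$, and $D\tilde a=zR_j+z(1-R_j)=z$. Let $\chi_j$ be the coordinate projection of $C(U_j)$ onto $C(S_j)$, and define
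\[
a=\tilde a-D(h_j\tilde a\chi_j)\quad\text{on }U_j .
\]
This changes nothing on $S_{j-1}$. On $S_j$ it gives $a=\iota_j\alpha_j+h_jz$, where $\alpha_j=p_j\tilde a|_{C(S_j)}$. With $\alpha_0=0$, we obtain
\[
\alpha_j=(p_j\iota_{j-1})\,\alpha_{j-1}R_j+p_j(h_{j-1}zR_j-z\eta_j).
\]
The last term has norm $\poly$, independently of the previous steps. Unwinding the recursion writes $\alpha_j$ as a sum of $j$ terms, in each of which the factors $\rho_q^{j-l}$ and $\rho_q^{-(j-l)}$ cancel. So $\|\alpha_j\|\le\poly$ uniformly in $j$. The formulas above then bound $a$ on every $S_j$, and hence on every $U_j$.
\end{proof}

The next result trades polynomial norm for a subdivision of polynomial order.

\begin{proposition}\label{pr:spread}
Let $X$ be a finite ordered complex of dimension $d$. Let $A$ be a based complex of free abelian groups of rank $\poly$, zero in degrees $\le0$, with $\|\partial\|=O(1)$. Let $a:C(X;\mathbb Z)\to A$ have degree $0$, with $\|a\|\le\poly$ and $\|Da\|=O(1)$. Then there are an edgewise subdivision $\pi:X'\to X$ of order $\poly$ and a map $a':C(X';\mathbb Z)\to A$ with
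\[
Da'=(Da)\pi\qquad\text{and}\qquad\|a'\|=O(1).
\]
If $a$ sends a subcomplex of $X$ into a subcomplex of $A$ spanned by basis elements, then $a'$ does the same for its subdivision.
\end{proposition}

\begin{proof}
We treat the degrees $q=d,\dots,1$ in turn. Suppose that $a$ has norm $O(1)$ in degrees above $q$. Let the integral $q$-cochains $b_1,\dots,b_\nu$ be its coordinates in degree $q$. We add zero cochains so that $\nu\le\poly$ is a power of $3$ and $|b_l|\le\nu$. Since $a\partial=\partial a-Da$,
\begin{equation}\label{eq:sparse}
\sum_l|\delta b_l(\sigma)|=O(1)\quad\text{for every simplex }\sigma .
\end{equation}

Subdivide with order $\nu$ and put $J=\frac1\nu\sum_jJ_j$. By \eqref{eq:prism},
\[
\pi_1^*b_l-\delta Jb_l=\frac1\nu\sum_j\pi_j^*b_l+J\delta b_l .
\]
By \eqref{eq:few} and \eqref{eq:sparse}, the values of the right-hand side are $O(1)$. So are the values of the integral cochains $b_l'=\pi_1^*b_l-\delta\lfloor Jb_l\rfloor$, which still satisfy \eqref{eq:sparse}.

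Subdivide again with order $\nu$, and now use a different projection for each coordinate:
\[
b_l''=\pi_1^*b_l'-\delta J_lb_l'=\pi_l^*b_l'+J_l\delta b_l' .
\]
On any simplex $\tau$, at most $d$ of the terms $\pi_l^*b_l'$ are nonzero, by \eqref{eq:few}. The terms $J_l\delta b_l'$ have total size $O(1)$, by \eqref{eq:sparse}. Hence $\sum_l|b_l''(\tau)|=O(1)$.

Let $\pi$ be the composite projection. We have $b_l''=\pi^*b_l-\delta e_l$, where $e_l$ is integral, has values of size $\poly$, and vanishes on every subcomplex on which $b_l$ vanishes. The $e_l$ are the coordinates of a map $e$ from $(q-1)$-chains to $A_q$. Replace $a$ by $a\pi-De$. This map has norm $O(1)$ in degrees $\ge q$ and norm $\poly$ in the others, and it respects the same subcomplexes. After the step $q=1$ we are done, because $A_0=0$.
\end{proof}

Now we describe the targets.

\begin{definition}
A \emph{ladder} of height $I\le M$ is a sequence $Z_0\subset\dots\subset Z_I$ of 1-reduced simplicial sets with $\poly$ nondegenerate simplices, together with bounded equivalences from the $\widetilde C(Z_i)$ to one based complex $H$ with zero differential. We require that each inclusion $Z_{i-1}\subset Z_i$ induce multiplication by $3^{-q}$ on $H_q$.
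\end{definition}

\begin{theorem}\label{th:ext}
Let $Z$ be a ladder of height $I$, let $X$ be a telescope of length $t$, and let $2\le r\le M$. Put $i_j=\lceil j\log_3r\rceil$ and assume $i_t\le I$. Suppose that the growth of $X$ in degree $q$ is at most $r^q$ when $H_q\ne0$, and at most $r^{q+1}$ when $H_q=0$. Then for every simplicial map $f:S_0\to Z_0$ there are a standard subdivision $\pi:X'\to X$ and a simplicial map $F:X'\to Z_I$ such that $F=f\pi$ on $S_0'$ and $F(X_j')\subset Z_{i_j}$ for all $j$.
\end{theorem}

\begin{proof}
Call a simplicial map from an edgewise subdivision $X'$ of order $\poly$ to $E^s(Z_I)$ \emph{good} if it is induced by $f\pi$ on $S_0'$, sends each $X_j'$ into $E^s(Z_{i_j})$, and sends every nondegenerate simplex to a simplex of length $O(1)$. Let $c$ be given by Theorem~\ref{th:curtis} for $d=\dim X$. We construct good maps for $s=0,\dots,c$ and then return to $Z_I$. For $s=0$ the target is a point.

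\emph{Step 1: the fibers.} The map $E^s(Z_i)\to E^{s-1}(Z_i)$ is a principal fibration. Its group is the simplicial abelian group $\mathcal A=\overline W(\Gamma_s/\Gamma_{s+1})$, which acts by coordinatewise multiplication. Let $A(j)$ be the normalized complex of $\mathcal A$ for $i=i_j$, that is, its quotient by degenerate elements. It is the normalized complex of $\Gamma_s/\Gamma_{s+1}=\Lie^s(V)$ shifted up by one, where $V=\Gamma_1/\Gamma_2$ and $\Lie^s$ is the degree $s$ part of the free Lie ring.

In each dimension, $\Lie^s(V)$ is a direct sum of multihomogeneous components, indexed by multisets of $s$ generators and of finitely many types. Degeneracies are injective on generators, so the degenerate elements form a sum of components. Choosing a basis for each type gives the $A(j)$ nested bases, with rank $\poly$ and $\|\partial\|=O(1)$. An element of $\Gamma_s/\Gamma_{s+1}$ has word length $O(1)$ in $\Gamma_1/\Gamma_{s+1}$ if and only if it has norm $O(1)$, since either condition leaves finitely many possibilities up to renaming generators.

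We check that Proposition~\ref{pr:lin} applies to the $A(j)\otimes\R$. The normalized complex of $V$ is $\widetilde C(Z_i;\mathbb Z)$ shifted down by one. The Eilenberg--Zilber maps and homotopies are given by universal formulas. So the normalized real complex of $V^{\otimes s}$, shifted up by one, is boundedly equivalent to a complex $\widehat H$ with zero differential, where
\[
\widehat H_q=\bigoplus_{k_1+\dots+k_s=q+s-1}H_{k_1}\otimes\dots\otimes H_{k_s}.
\]
The inclusion $Z_{i-1}\subset Z_i$ acts on $\widehat H_q$ by the scalar $3^{-(q+s-1)}$. Over $\R$, the subspace $\Lie^s(V)\subset V^{\otimes s}$ is the image of the natural Dynkin idempotent, which has norm $O(1)$. We obtain $p_j$ by restricting the equivalence, and $\iota_j$ and $h_j$ by composing its inverse and the homotopy with the idempotent. The product in Proposition~\ref{pr:lin} can be computed on homology. It is $3^{-(i_j-i_l)(q+s-1)}$ times the map induced by the idempotent, so it has norm at most $r^{-(j-l)(q+s-1)}\poly$. For $s\ge2$ this offsets growth $r^{q+1}$. For $s=1$ it offsets growth $r^q$, and $\widehat H_q=H_q$.

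\emph{Step 2: lifting a good map.} Let $\tau:X'\to E^{s-1}(Z_I)$ be good. Each inclusion $X_{j-1}'\subset X_j'$ is a weak equivalence. So $\tau$ has a lift $\tilde\tau$ to $E^s(Z_I)$ that satisfies the first two conditions for being good. For each nondegenerate $\sigma$, take the least $j$ with $\sigma\in X_j'$, and choose a lift $u(\sigma)\in E^s(Z_{i_j})$ of $\tau(\sigma)$ of length $O(1)$. On $S_0'$ choose $u=\tilde\tau$. Extend $u$ to commute with degeneracies, and write
\[
\tilde\tau(\sigma)=u(\sigma)\cdot a(\sigma),\qquad a(\sigma)\in\mathcal A .
\]
The element $d_la(\sigma)-a(d_l\sigma)$ carries $d_lu(\sigma)$ to $u(d_l\sigma)$. Both have length $O(1)$, so
\begin{equation}\label{eq:defect}
\|d_la(\sigma)-a(d_l\sigma)\|=O(1).
\end{equation}
Thus $a$ induces an integral admissible map $\bar a:C(X';\mathbb Z)\to A(t)$ with $\|D\bar a\|=O(1)$.

The conclusion of Proposition~\ref{pr:lin} passes from $X$ to $X'$, because $\pi$ is a bounded equivalence respecting subcomplexes. So there is a real admissible $a_\R$ of norm $\poly$ with $Da_\R=D\bar a$. The complex of real admissible maps is acyclic, since it has a finite filtration whose quotients $\mathrm{Hom}(C(X_j',X_{j-1}'),A(j)\otimes\R)$ are acyclic. Hence $\bar a-a_\R=Dh$ with $h$ admissible. Rounding the entries of $h$ gives the integral admissible map
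\[
\bar a-D\lfloor h\rfloor=a_\R+D(h-\lfloor h\rfloor),
\]
which has norm $\poly$. Proposition~\ref{pr:spread} now gives a further subdivision $\pi:X''\to X'$ and an integral admissible $a'$ of norm $O(1)$ such that $\bar a\pi-a'$ is a chain map.

By the Dold--Kan correspondence, this chain map comes from a simplicial map $\zeta:X''\to\mathcal A$ that vanishes on $S_0''$ and respects the filtrations. Consider the simplicial map $(\tilde\tau\pi)\cdot(-\zeta)$. It sends $\sigma$ to $u(\pi\sigma)\cdot a''(\sigma)$, where $a''=a\pi-\zeta$. The function $a''$ satisfies \eqref{eq:defect}, and the class of $a''(\sigma)$ modulo degenerate elements is $a'(\sigma)$. An element of a simplicial abelian group is recovered from this class and its faces by a universal linear formula. Induction on $\dim\sigma$ therefore gives $\|a''(\sigma)\|=O(1)$, and the new map is good.

\emph{Step 3: returning to $Z_I$.} For a simplex $y$ of $E^c(Z_I)$, let $Z(y)$ be the smallest simplicial subset of $Z_I$ with $y\in E^c(Z(y))$. It is generated by the simplices that occur as letters in $y$, and it contains $Z(y')$ for each face $y'$ of $y$. Fix a total order on the nondegenerate simplices of $Z_I$. The \emph{type} of $y$ is the isomorphism class of the pair $(Z(y),y)$ with the induced order.

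Let $\Ex^\infty$ be Kan's fibrant replacement. By Theorem~\ref{th:curtis}, the map of Kan complexes $\Ex^\infty Z(y)\to\Ex^\infty E^c(Z(y))$ is $d$-connected. By induction on $\dim y\le d$, we can therefore choose for each nondegenerate $y$ a simplex $\beta(y)$ of $\Ex^\infty Z(y)$ and a homotopy from its image to $y$ in $\Ex^\infty E^c(Z(y))$, extending the choices on the faces of $y$. For $y\in Z_I$ we take $\beta(y)=y$ and the constant homotopy. We make one choice for each type. This is consistent, because types have no automorphisms and the type of $y$ determines those of its faces.

There are $O(1)$ types of dimension at most $d$ and length $O(1)$. So if $\tau:X'\to E^c(Z_I)$ is good, then $\beta\tau$ takes values in $\Ex^vZ_I$ for some $v=O(1)$. Its adjoint $\Sd^vX'\to Z_I$ is the required map.
\end{proof}

\section{Realization of Simplicial Maps up to Homotopy}\label{sec:real}

In this section, we build a ladder that maps to $|L|$ with controlled levels, and we use it to compress simplicial maps. First we fix its bottom term.

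By \cite[Proposition 4C.1]{Ha}, $|L|$ is homotopy equivalent to a finite CW complex with one vertex and the following cells for $k\ge2$. Each infinite cyclic summand of $H_k(L;\mathbb Z)$ contributes a \emph{free} $k$-cell, which is a cellular cycle. Each finite cyclic summand contributes a \emph{torsion pair}: a $k$-cell that is a cycle, and a $(k+1)$-cell whose boundary is a nonzero multiple of it. By the relative Hurewicz theorem, we may attach each free $k$-cell to the $(k-2)$-skeleton. Let $Y^k$ be the subcomplex contributed by $H_2,\dots,H_k$, with $Y^0=Y^1$ a point. It contains the $k$-skeleton and has no real homology above degree $k$.

We realize the $Y^k$ as finite 1-reduced simplicial sets, one cell at a time. Represent the attaching map by a simplicial map $\gamma$ on an ordered triangulation $S$ of the boundary of a cube. Choose a spanning tree $\Theta_0$ of $S$, which $\gamma$ sends to the vertex, and attach $\Cone(S)/\Cone(\Theta_0)$ along $\gamma$. Call the final result $Y$. Fix a homotopy equivalence $P_0:|Y|\to|L|$ that is PL on each simplex, and a simplicial map $\xi:\Sd^{v}L\to Y$ with $P_0\xi$ homotopic to the identity.

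\begin{proposition}\label{pr:ladder}
For $1\le I\le M$ there are a ladder $Z$ of height $I$ with $Z_0=Y$ and an extension $P:|Z_I|\to|L|$ of $P_0$ that has level $i$ on $Z_i$ for every $i$.
\end{proposition}

\begin{proof}
We construct nested ladders $Z^k$ with $Z^k_0=Y^k$, together with $P$, by induction on $k$. There are $O(1)$ steps, and $Z^0=Z^1$ is a point.

\emph{The simplicial sets.} Consider a free $k$-cell with attaching map $\gamma:S\to Y^{k-2}$, and its sphere telescope $T$ of length $I$. The ladder $Z^{k-2}$ has no homology in degree $k-1$. By Proposition~\ref{pr:tel}, Theorem~\ref{th:ext} applies with $r=3$. It gives a simplicial map $F:T'\to Z_I^{k-2}$ with $F(T_i')\subset Z_i^{k-2}$ and $F=\gamma\pi$ on $S_0'$.

Choose a spanning forest $\Theta$ of $T'$, rooted at the vertices of $S_0'$, such that the path from any vertex of $T_i'$ to its root stays in $T_i'$. Form $\overline T_i$ from $T_i'$ by mapping $S_0'$ to $S/\Theta_0$ through $\pi$ and collapsing $\Theta\cap T_i'$. This simplicial set has one vertex, and $F$ factors through it. Attach the reduced cone on $\overline T_i$ to $Z_i^{k-1}$ along $F$. For $i=0$ this is the original cell. Do this for all free $k$-cells, and then attach the torsion pairs of $H_k$ as in $Y^k$. The result $Z_i^k$ is 1-reduced and has $\poly$ nondegenerate simplices.

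\emph{The chains.} The map $T_i'\to\overline T_i$ is a bounded equivalence. Indeed, so is $S_0'\to S/\Theta_0$, and the chains of the forest relative to its roots have a contraction of norm $\poly$. By Proposition~\ref{pr:tel}, $\widetilde C(\overline T_i)$ is boundedly equivalent to the line with basis $[S_i]$. The map $F$ is zero on reduced homology. So the mapping cone adds to $H$ one basis vector in degree $k$ for each free cell, namely the suspension of $[S_i]$. As $[S_{i-1}]=3^{-k}[S_i]$, the inclusion acts on these vectors by $3^{-k}$. The torsion pairs add a fixed acyclic real complex. Hence $Z^k$ is a ladder.

\emph{The map.} On $T$ we have the map $PF$. On $\Cone(S_0)$ we have $P_0$ composed with the cone on $\pi$. By Propositions~\ref{pr:gate} and~\ref{pr:cone}, they extend to a map $\Phi:\Cone(T)\to|L|$ of level $i$ on $\Cone(T_i)$. To descend to the reduced cone, it must be made constant on $\Cone(\Theta)$. It is already constant on the tree $\Theta^+$ formed by $\Theta$ and the edges from the roots to the apex.

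Define a small self-map $\kappa$ of $\Cone(T')$ as follows. It is the identity on $T'\cup\Cone(S_0')$. It sends the edge from a vertex to the apex along the path in $\Theta^+$ with the same ends. The boundary of the triangle over an edge of $\Theta$ is then mapped into one such path. We identify that path with an interval and extend linearly along rays from the barycenter. On the remaining simplices we extend by coning. Then $\kappa$ preserves each $\Cone(T_i')$ and sends $\Cone(\Theta)$ into $\Theta^+$. So $\Phi\kappa$ defines $P$ on the new simplices, with the required levels. On the torsion pairs we use $P_0$.
\end{proof}

We can now prove the main result of this section. A subdivision has \emph{ratio} $r$ if it cuts each $q$-simplex into at most $r^q$ simplices of dimension $q$, for every $q$. Their shapes are arbitrary.

\begin{theorem}\label{th:sub}
There is a constant $C_0=C_0(K,L)$ with the following property. Let $r\ge2$ and $t\ge1$, let $K_t$ be obtained from $K$ by $t$ successive subdivisions of ratio $r$, and let $\varphi:K_t\to L$ be simplicial. Then $\varphi$ is homotopic to a map $|K|\to|L|$ that is $r^t(rt)^{C_0}$-Lipschitz and that, for every $\ell\ge1$, is computed by a network of depth $\ell+C_0$ and width $r^{t/\ell}(rt)^{C_0}$.
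\end{theorem}

\begin{proof}
We first note a filling bound. In a linear triangulation of a convex polytope with $N$ simplices, every reduced cycle $z$ bounds a chain of norm at most $(N+1)^{O(1)}\|z\|$. To see this, fix a vertex $o$. Each simplex, and its convex hull with $o$, is an intersection of $O(1)$ half-spaces. Cut the polytope by all the bounding hyperplanes and subdivide barycentrically, which produces $(N+1)^{O(1)}$ simplices. The cone from $o$ on $z$, with degenerate cones counted as zero, is a chain of this subdivision whose boundary is the subdivided $z$. A simplicial approximation of the identity sends it to the desired filling.

Put $M=2rt$, and let $K=K_0,K_1,\dots,K_t$ be the given subdivisions. Set $S_0=\Sd^vK_t$ and $S_j=K_{t+1-j}$ for $1\le j\le t+1$. Triangulate $X=|K|\times[0,t+1]$ with $S_j$ at height $j$, by coning each prism $\sigma\times[j-1,j]$, $\sigma\in S_j$, from its center in order of dimension. Order the vertices compatibly with the barycentric order on $S_0$.

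Each prism has $\poly$ simplices. We apply acyclic carriers, using the filling bound in the prisms and in their bottom faces. This gives $R_j$ and $\eta_j$ of norm $\poly$ such that $R_j$ is the subdivision operator on $C(S_j)$. In degree $q$ that operator has norm at most $r^q$ for $j\ge2$, and $O(1)$ for $j=1$. So $X$ is a telescope of growth at most $r^q$.

Take the ladder of Proposition~\ref{pr:ladder} with $I=\lceil(t+1)\log_3r\rceil$. Apply Theorem~\ref{th:ext} to $f=\xi\circ\Sd^v\varphi$. The resulting map $PF:|K|\times[0,t+1]\to|L|$ is a homotopy. It starts at $P_0\xi(\Sd^v\varphi)\pi$, which is homotopic to $\varphi$. At the other end, $F$ is simplicial on a standard subdivision of $K$ itself. By Proposition~\ref{pr:gate}, the final map has level $I$ on $|K|$. On the fixed polyhedron $|K|$, a Lipschitz bound on the simplices gives a global one up to a constant. Since $3^I\le3r^{t+1}$, the theorem follows on taking $b=\lceil I/\ell\rceil$.
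\end{proof}

Barycentric subdivision has ratio $O(1)$. Taking $\ell=t$, we obtain the following comparison with the exponential size in \cite{PGG}.

\begin{corollary}
Every simplicial map $\Sd^tK\to L$ is represented by a network with $(t+2)^{O(1)}$ neurons.
\end{corollary}

\section{Complexity of the Architecture in a Homotopy Class}\label{sec:compl}

Theorem~\ref{th:sub} gives both of our bounds. Fix $\epsilon_0>0$ such that the closed $\epsilon_0$-neighborhood of $|L|$ has a retraction $\varrho$ onto $|L|$.

\begin{theorem}\label{th:main}
Let $K$ be a finite simplicial complex and $L$ a finite simply connected one. There is an integer $C=C(K,L)$ such that, for every continuous $g:|K|\to|L|$ and every $\ell\ge1$,
\[
W_\ell(g)\ge C^{-1}\Lambda(g)^{1/(\ell+C)}\qquad\text{and}\qquad W_{\ell+C}(g)\le C\,\Lambda(g)^{1/\ell}(\log\Lambda(g))^C .
\]
The lower bound also holds for the width of every network $\N$ of depth $\ell$ with $\|\N-g\|\le\epsilon_0$ on $|K|$, whether or not its values lie in $|L|$.
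\end{theorem}

\begin{proof}
For the upper bound, choose a $2\Lambda(g)$-Lipschitz map homotopic to $g$. After $t$ edgewise subdivisions of order $3$, the mesh of $K$ is $O(3^{-t})$. So the map has a simplicial approximation for some $t=\log_3\Lambda(g)+O(1)$. These subdivisions have ratio $3$, and Theorem~\ref{th:sub} gives the bound.

For the lower bound, let $\N$ have depth $\ell$ and width $W$, and suppose that it represents $g$ or is $\epsilon_0$-close to $g$. In both cases $\varrho\N$ is homotopic to $g$. We construct subdivisions $K_j$ on whose simplices the first $j$ layers are affine, starting from $K_0=K$. The inputs of the neurons of layer $j$ are continuous, and affine on each simplex of $K_{j-1}$. Their signs therefore cut $K_{j-1}$ into a polyhedral complex. Let $K_j$ be its barycentric subdivision.

Inside a $q$-simplex of $K_{j-1}$, the $q$-simplices of $K_j$ correspond to complete flags of faces in an arrangement of at most $N=W+q+1$ hyperplanes. There are at most $(2N)^q$ such flags. This follows by induction on $q$, since a flag is determined by a hyperplane, a complete flag within it, and a side. So each round has ratio $O(W)$.

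For one last round, cut $K_\ell$ in the same way by the preimages under $\N$ of the $O(1)$ hyperplanes of a fixed fine grid around $|L|$. If the grid is fine enough, $\varrho\N$ sends the star of each vertex of $K_{\ell+1}$ into an open star of $L$, and so it has a simplicial approximation. Theorem~\ref{th:sub}, with $r=O(W)$ and $t=\ell+1$, gives
\[
\Lambda(g)\le\max\{3,\,r^t(rt)^{C_0}\}\le(CW)^{\ell+C}.\qedhere
\]
\end{proof}

When the depth is unrestricted, the natural measure is the number of neurons.

\begin{corollary}\label{co:size}
The least number $N(g)$ of hidden neurons in a network representing $g$ satisfies
\[
C_1^{-1}\log\Lambda(g)-1\le N(g)\le C_1(\log\Lambda(g))^{C_1},\qquad C_1=C_1(K,L).
\]
\end{corollary}

\begin{proof}
For the upper bound take $\ell=\lceil\log\Lambda(g)\rceil$. For the lower bound repeat the previous proof with one round for each neuron, so that $r=O(1)$ and $t=N(g)+1$.
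\end{proof}

Moreover, a bounded number of additional layers gives a polynomial saving in almost every class.

\begin{corollary}
For each $\ell\ge1$ there is $\delta>0$ such that $W_{\ell+2C+1}(g)\le W_\ell(g)^{1-\delta}$ for all but finitely many homotopy classes of maps $g:|K|\to|L|$.
\end{corollary}

\begin{proof}
Compare the exponents $1/(\ell+C+1)$ and $1/(\ell+C)$ in Theorem~\ref{th:main}. By simplicial approximation, only finitely many classes have $\Lambda(g)$ below a given bound.
\end{proof}

\section{Examples}\label{sec:ex}

Theorem~\ref{th:main} turns every estimate of a least Lipschitz constant into an estimate for networks. In the first two examples, $\ell$ is large and fixed, and $W$ tends to infinity.

\emph{Spheres.} By \cite{Gr}, a map $S^k\to S^k$ of large degree $a$ has $\Lambda$ comparable to $|a|^{1/k}$, and a map $S^3\to S^2$ of large Hopf invariant $a$ has $\Lambda$ comparable to $|a|^{1/4}$. Hence, for triangulated spheres and $k\ge2$, the largest degree of a network of depth $\ell$ and width $W$ is $W^{k\ell+O(1)}$. The largest Hopf invariant is $W^{4\ell+O(1)}$, although such a network has only $O(W^{3\ell})$ linear pieces on $S^3$.

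\emph{Manifolds.} Let $K=L$ be a smooth triangulation of a closed simply connected $k$-manifold. By \cite[Theorems A and D]{BGM} and \cite{BM}, the largest degree of a $\Lambda$-Lipschitz self-map is $\Lambda^{k-o(1)}$ if the manifold is formal, and is $O(\Lambda^\alpha)$ for some $\alpha<k$ otherwise. So networks reach degree $W^{k\ell+O(1)}$ in the formal case, and at most $W^{\alpha\ell+O(1)}$ otherwise. The expressive power of networks on the manifold thus detects formality.

\emph{A target that is not simply connected.} Let $K$ be the boundary of a triangle and let $L$ be a figure eight in the plane. The positive words of length $k$ in the two loops give at least $2^k/k$ homotopy classes with $\Lambda=O(k)$. There are at most $2^N$ architectures with $N$ neurons, each with $O(N^2)$ parameters. For a given architecture, the condition $\N(|K|)\subset|L|$ is a formula with two universally quantified variables and $2^{O(N)}$ polynomials of degree $O(N)$, obtained by listing the activation patterns. By quantifier elimination and the standard bound on connected components \cite{BPR}, the parameters satisfying it form at most $2^{N^{O(1)}}$ path components. Each component gives a single homotopy class. So some of these classes need a positive power of $k$ neurons, and the upper bounds in Corollary~\ref{co:size} and Theorem~\ref{th:main} fail for this $L$.

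\section{Conclusion}\label{sec:concl}

For maps into a simply connected triangulated space, we have shown that a single number governs the cost of a homotopy class at all large depths. If $\Lambda$ is its least Lipschitz constant, then $\ell$ layers need and suffice with width $\Lambda^{1/(\ell+O(1))}$, up to logarithmic factors. The lower bound applies to every sufficiently accurate approximation. The upper bound concerns the homotopy class: the network takes its values in the target, but it need not be uniformly close to the given map.

We have not determined the additive constant in the depth, and the upper bound says nothing about exactly two hidden layers. We also leave open whether $O(\log\Lambda)$ neurons always suffice, and whether the results extend to nilpotent targets.

\begin{thebibliography}{99}\small
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
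\bibitem{Be} A. Berdnikov, Lipschitz null-homotopy of mappings $S^3\to S^2$, arXiv:1811.02606.
\bibitem{BGM} A. Berdnikov, L. Guth, F. Manin, Degrees of maps and multiscale geometry, \emph{Forum Math. Pi} 12 (2024), e2.
\bibitem{BM} A. Berdnikov, F. Manin, Scalable spaces, \emph{Invent. Math.} 229 (2022).
\bibitem{BS} M. Bianchini, F. Scarselli, On the complexity of neural network classifiers: a comparison between shallow and deep architectures, \emph{IEEE Trans. Neural Netw. Learn. Syst.} 25 (2014).
\bibitem{BHRSY} F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff, Two ReLU layers is all you need, arXiv:2610.28587.
\bibitem{CDMW} G. Chambers, D. Dotterrer, F. Manin, S. Weinberger, Quantitative null-cobordism, \emph{J. Amer. Math. Soc.} 31 (2018).
\bibitem{Cu} E. B. Curtis, Some relations between homotopy and homology, \emph{Ann. of Math.} 82 (1965).
\bibitem{Cy} G. Cybenko, Approximation by superpositions of a sigmoidal function, \emph{Math. Control Signals Systems} 2 (1989).
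\bibitem{EdG} H. Edelsbrunner, D. R. Grayson, Edgewise subdivision of a simplex, \emph{Discrete Comput. Geom.} 24 (2000).
\bibitem{EG} E. Ergen, M. Grillo, Topological expressivity of ReLU neural networks, arXiv:2310.11130.
\bibitem{FFWZ} M. Filakovsk\'y, P. Franek, U. Wagner, S. Zhechev, Computing simplicial representatives of homotopy group elements, \emph{J. Appl. Comput. Topol.} 2 (2018).
\bibitem{GJ} P. Goerss, J. F. Jardine, \emph{Simplicial Homotopy Theory}, Birkh\"auser, 1999.
\bibitem{Gr} M. Gromov, Homotopical effects of dilatation, \emph{J. Differential Geom.} 13 (1978).
\bibitem{Ha} A. Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.
\bibitem{Ho} K. Hornik, Approximation capabilities of multilayer feedforward networks, \emph{Neural Networks} 4 (1991).
\bibitem{Ka} D. M. Kan, A combinatorial definition of homotopy groups, \emph{Ann. of Math.} 67 (1958).
\bibitem{Ma} F. Manin, Plato's cave and differential forms, \emph{Geom. Topol.} 23 (2019).
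\bibitem{May} J. P. May, \emph{Simplicial Objects in Algebraic Topology}, Van Nostrand, 1967.
\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho, Y. Bengio, On the number of linear regions of deep neural networks, \emph{NIPS} 2014.
\bibitem{PGG} E. Paluzo-Hidalgo, R. Gonzalez-Diaz, M. A. Guti\'errez-Naranjo, Two-hidden-layer feed-forward networks are universal approximators: a constructive approach, arXiv:1907.11457.
\bibitem{Te} M. Telgarsky, Benefits of depth in neural networks, \emph{COLT} 2016.
\end{thebibliography}

\end{document}
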